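# A Short Proof of Asymptotic Normality for Distributed Estimation of the Spatial Autoregression Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Li, Zhu, Gao and Wang (2022) estimate the spatial autoregression model on a distributed system by a Hessian-weighted average of local least squares estimators. Their main theorem gives asymptotic normality when the local sample size satisfies $n\gg N^{1/2}(\log N)^8$. We give a short proof with the same range of $n$, the same bias order and the same limit. It rests on an exact factorization of the residual, which controls all workers by one inequality and needs no trace formulas. The printed hypotheses are contradictory when read literally, so we state a consistent version and show that its qualifications cannot be omitted.

**KEY WORDS:** Spatial autoregression; Distributed system; Least squares approximation; Quadratic forms.

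## 1 INTRODUCTION

Suppose that a response $y=(Y_1,\dots,Y_N)^\top$ and covariates $X=(X_1,\dots,X_N)^\top\in\mathbb R^{N\times p}$ are observed on the nodes of a network. The network is described by a nonnegative matrix $W=(w_{ij})$ with zero diagonal and unit row sums. The spatial autoregression (SAR) model is
$$y=\rho Wy+X\beta+\mathcal E,\qquad \mathcal E=(\varepsilon_1,\dots,\varepsilon_N)^\top. \tag{1.1}$$
The parameter $\theta=(\rho,\beta^\top)^\top$ has true value $\theta_0$, and as usual $|\rho_0|<1$.

Likelihood estimation of (1.1) (Lee, 2004) is expensive for large $N$. Huang et al. (2019) and Zhu et al. (2020) instead minimize the squared error of predicting each response from the others, in the spirit of Besag (1975). Ren et al. (2022) divide this criterion among $K$ workers. They combine the local minimizers with Hessian weights, as Lin and Xi (2011) and Zhu et al. (2021) did for independent data. Their Theorem 1 asserts that the resulting weighted least squares estimator (WLSE) is asymptotically normal.

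A proof faces two difficulties. First, a growing number of dependent, nonconvex problems must be controlled together. Second, the column sums of $W$ are unbounded, so the central limit theorem of Kelejian and Prucha (2001) does not apply. Ren et al. work with analytical forms of the expected Hessians and between-worker covariances, the stationary distribution of $W$, and a trace condition on $X$. We know of no other proof. Our description relies on their main text, since their appendices were not available to us.

We address the first difficulty by writing the residual exactly as $F(\theta)=F(\theta_0)-J(\rho)(\theta-\theta_0)$, where each row of $J(\rho)$ is uncorrelated with the matching entry of $F(\theta_0)$. The basic inequality of least squares (see van de Geer, 2000) then gives consistency and the rate on every worker at once. No local Hessian is inverted or compared with its mean. We address the second difficulty with one operator norm bound, obtained by cutting a geometric series in two.

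Section 2 states the results and explains how the hypotheses of Ren et al. are read. Section 3 gives two examples that justify this reading, and Section 4 concludes. The whole proof is in Appendix A. Appendix B concerns only the examples.

## 2 DISTRIBUTED ESTIMATION AND ITS LIMIT THEORY

### 2.1 The Weighted Least Squares Estimator

Put $S=I-\rho W$, $D=\{I+\rho^2\operatorname{diag}(W^\top W)\}^{-1}$ and $H(\rho)=DS^\top$. A subscript $0$ on these matrices means $\rho=\rho_0$. The nodes are partitioned into sets $\mathcal S_1,\dots,\mathcal S_K$ of sizes $N_k$, and $\mathcal I_k$ selects the rows in $\mathcal S_k$. With $\alpha_k=N_k/N$ and $n=N/K$, define
$$F(\theta)=H(\rho)(Sy-X\beta),\qquad Q_k(\theta)=N_k^{-1}\|\mathcal I_kF(\theta)\|^2,\qquad Q=\sum_k\alpha_kQ_k .$$
Given minimizers $\hat\theta_k$ of $Q_k$, the WLSE is
$$\hat\theta^w=\hat\Sigma_2^{-1}\sum_k\alpha_k\ddot Q_k(\hat\theta_k)\hat\theta_k,\qquad \hat\Sigma_2=\sum_k\alpha_k\ddot Q_k(\hat\theta_k).$$
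Let $V=-\sqrt N\dot Q(\theta_0)$, $\Sigma_1=\operatorname{cov}(V)$ and $\Sigma_2=E\ddot Q(\theta_0)$. These are the matrices $\Sigma_1,\Sigma_2$ of Ren et al. We also write
$$G=WS_0^{-1},\qquad Z=(Wy,X),\qquad \mathbb X(\rho)=H(\rho)EZ=H(\rho)(GX\beta_0,X),\qquad \mathbb X_k=\mathcal I_k\mathbb X.$$
The column sums $s_i=\sum_jw_{ji}$ enter through
$$\kappa_k^2=N_k^{-1}\sum_{i\in\mathcal S_k}(1+s_i)^2,\qquad \kappa=\max_k\kappa_k .$$

Throughout, $L=\log N$, $e_i$ is the $i$th unit vector, and $\|\cdot\|$ is the Euclidean or operator norm. The symbol $\lesssim$ hides constants independent of $N$, $k$, $i$ and $\theta$. The matrices $W$, $X$ and the partition are nonrandom. The dimension $p$, the value $\theta_0$ and the noise law are fixed.

### 2.2 Theoretical Properties

We number the conditions as Ren et al. do.

**(C1)** (Noise Term) The $\varepsilon_i$ are i.i.d. and sub-Gaussian, with $E\varepsilon_i=E\varepsilon_i^3=0$ and variance $\sigma^2>0$.

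**(C2)** (Covariates) $\max_i\|X_i\|=O(1)$.

**(C3)** (Network Structure)

- **(C3.1)** $\kappa\max_i\|e_i^\top W^m\|=O(L^a)$ for some fixed integers $m,a\ge0$.
- **(C3.2)** $\lambda_{\max}(W+W^\top)=O(L)$.

**(C4)** (Parameter Space) $\theta_0$ is interior to a fixed compact convex set $\Theta$.

**(C5)** (Local Sample Size) $n\lesssim N_k\lesssim n$ for all $k$.

**(C6)** (Identification) $\lambda_{\min}\{\mathbb X_k(\rho_0)^\top\mathbb X_k(\rho_0)\}\ge c_0N_k$ for all $k$, where $c_0>0$.

**(C7)** (Score Covariance) $\lambda_{\min}(\Sigma_1)\gtrsim1$ and $\max_kN_k\|\operatorname{cov}\{\dot Q_k(\theta_0)\}\|\lesssim1$.

Since $W$ is nonnegative, (C3.2) and (C5) give
$$\|W\|\le\lambda_{\max}(W+W^\top)\lesssim L,\qquad \sum_k\alpha_k\kappa_k^2=\frac{\|\mathbf 1+W^\top\mathbf 1\|^2}{N}\lesssim L^2,\qquad \kappa^2\lesssim KL^2. \tag{2.1}$$

Every condition except (C3.1) is contained in its original counterpart. Three comments are needed.

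First, the original (C2) also requires $|u^\top Mu|\le c_x|\operatorname{tr}M|$ for $u=X\beta_0$, with no effective restriction on $M$. Taking $M=uu^\top$ gives $\|u\|^2\le c_x$, whereas (C6) and (2.1) force $\|u\|^2\gtrsim N/L^2$. We therefore drop this requirement.

Second, the original (C3.1) asks that $W$ be irreducible and aperiodic, with stationary distribution satisfying $\|\pi\|^2=O(N^{-1/2-\delta})$. In this literature such a condition is used uniformly in $N$, as an entrywise bound $W^m\le C\mathbf 1\pi^\top$ with fixed $m$ and $C$ (Zhu et al., 2017, Lemma 2; Armillotta and Fokianos, 2024). So read, it implies our (C3.1) whenever $n\ge N^{1/2}$, because then $\kappa\lesssim LN^{1/4}$. Our condition also holds, with $m=0$ and no connectivity at all, if $K$ or $\max_is_i$ is at most a power of $L$. Example 2 shows that irreducibility without any uniformity is not enough.

Third, (C6) concerns only the point $\rho_0$, and Example 1 shows that it does not exclude a distant global minimizer of $Q_k$. Let $R$ be the range of $\rho$ on $\Theta$. Fix $c_*\in(0,c_0)$, as small as desired, and put
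$$R_k=\big\{\rho\in R:\lambda_{\min}\{\mathbb X_k(\rho)^\top\mathbb X_k(\rho)\}\ge c_*N_k\big\},\qquad \Theta_k=\{\theta\in\Theta:\rho\in R_k\}.$$
*We take $\hat\theta_k$ to be any minimizer of $Q_k$ on $\Theta_k$.* If (C6) holds throughout $R$, then $\Theta_k=\Theta$ and this is the global minimizer. Under (C6) alone, we prove that it is a consistent local minimizer of $Q_k$.

**Proposition 1** (Bias and Variance). *Assume (C1)–(C7), $K=O(N^\zeta)$ for some $\zeta<1$, and $\kappa^2L^9=o(n)$. Then $\max_k\|\hat\theta_k-\theta_0\|=O_p(L/\sqrt n)$ and*
$$\sqrt N(\hat\theta^w-\theta_0)=\hat\Sigma_2^{-1}(V+B_1),\qquad EV=0,\qquad \|B_1\|=O_p(KL^8/\sqrt N).$$
*Moreover $\lambda_{\min}(\Sigma_2)\ge2c_0$, $\|\Sigma_1\|\lesssim L^7$, and $\|\hat\Sigma_2-\Sigma_2\|=o_p(L^{-j})$ for every $j$.*

The proof is in Appendices A.3 and A.4. By (2.1), both growth conditions are automatic when $n\gg N^{1/2}L^8$. To state the main theorem, let $\ell_N$ be the largest absolute entry of $N^{-1/2}D_0\mathbb X(\rho_0)$.

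**Theorem 1** (Asymptotic Normality of the WLSE). *Assume (C1)–(C7) and $n/(N^{1/2}L^8)\to\infty$. Then $\Sigma_2\sqrt N(\hat\theta^w-\theta_0)=V+o_p(1)$, and the following hold.*

*(a) If $K\to\infty$, then*
$$\Sigma_1^{-1/2}\Sigma_2\sqrt N(\hat\theta^w-\theta_0)\to_dN(0,I_{p+1}). \tag{2.2}$$

*(b) For arbitrary $K$, (2.2) holds if $\ell_N\to0$ or the noise is normal. If $\Sigma_1$ is bounded, it holds in no other case.*

The proof is in Appendix A.5. When $\Sigma_1$ and $\Sigma_2$ converge, (2.2) is the original conclusion $\sqrt N(\hat\theta^w-\theta_0)\to_dN(0,\Sigma_2^{-1}\Sigma_1\Sigma_2^{-1})$. The leverage condition in (b) is analogous to that of Huber (1973), and it holds if $\max_is_i=o(\sqrt N)$. Ren et al. do not state it. Being necessary, it excludes no case in which their conclusion holds for this estimator.

### 2.3 The Two-Step Estimator

The two-step estimator of Ren et al. simplifies to the Newton step $\hat\theta^{(2)}=\hat\theta^w-\ddot Q(\hat\theta^w)^{-1}\dot Q(\hat\theta^w)$.

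**Theorem 2** (Two-Step Estimator). *Under the assumptions of Proposition 1, the conclusions of Theorem 1 hold for $\hat\theta^{(2)}$ if $n/(N^{1/4}L^{11})\to\infty$.*

The proof is in Appendix A.6. The original Theorem 2 has $L^{12}$ in place of $L^{11}$. For such small $n$, however, $\kappa^2L^9=o(n)$ is an additional assumption, so we recover that theorem only in part. The assumption holds if $\max_is_i=O(N^{1/8})$.

## 3 TWO EXAMPLES

In both examples $p=1$ and the noise is standard normal. An arrow between two sets means that each node of the first spreads its weight evenly over the second, omitting itself.

**Example 1** (A Second Minimizer). Take $N/4$ copies of the network $a'\to a\leftrightarrow b\leftarrow b'$, with $(X_a,X_b,X_{a'},X_{b'})=(1,0,0,-1)$. Let $\theta_0=(2/3,1)^\top$ and $\Theta=[1/2,4/5]\times[0,2]$. Worker 1 holds all nodes $a,b$ and the node $a'$ of the first copy. Worker 2 holds the rest.

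**Example 2** (Slow Mixing). Let $t\to\infty$, $r=2^t$ and $\nu=r^6$. A cell consists of sets $\mathcal U_\pm,\mathcal V_\pm$ of size $\nu/2$, sets $\mathcal P_\pm$ of size $r^8$, and sets $\mathcal A_j$ of size $256^j$ for $0\le j\le t$. Omitting the sign denotes the union. The links are
$$\mathcal U_\pm\to\mathcal V_\pm\to\mathcal P_\pm\to\mathcal P_\pm,\qquad \mathcal A_t\to\dots\to\mathcal A_0\to\mathcal P,$$
except that each node of $\mathcal A_t$ diverts total weight $1/r$ evenly to $\mathcal V$. The covariate is $\pm1$ on $\mathcal V_\pm\cup\mathcal P_\pm$, is $1$ on $\mathcal A_0$, and is $0$ elsewhere.

Take $tr^3$ cells and give each $\mathcal V$ its own worker. Divide the remaining nodes among workers of about $\nu$ nodes. Add to each of these workers $\nu$ isolated mutual pairs with covariates $(1,0)$. Thus $N\asymp tr^{11}$ and $n\asymp r^6$. Let $\theta_0=(1/2,1)^\top$ and $\Theta=[1/4,3/4]\times[0,2]$.

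Finally, in both examples replace $W$ by $(1-e^{-N})W+e^{-N}U$, where $U$ is the weight matrix of the complete graph. Ren et al. allow weighted networks.

**Proposition 2.** *Both examples satisfy (C1), (C2), (C3.2), (C4)–(C7) and $n\gg N^{1/2}L^8$. Both are irreducible and aperiodic with $\|\pi\|^2=O(1/N)$. Let each worker minimize over all of $\Theta$.*

*(a) In Example 1, (C3.1) holds but the WLSE is inconsistent.*

*(b) In Example 2, (C6) holds throughout $R$ but $\sqrt N\|\hat\theta^w-\theta_0\|\to_p\infty$.*

The proof is in Appendix B.

## 4 CONCLUSION

Asymptotic normality of the WLSE follows from one factorization, one norm bound, one Taylor expansion and standard facts on quadratic forms. We have not optimized the powers of $\log N$. It remains to determine how far the condition on $\kappa$ in Theorem 2 can be relaxed.

## APPENDIX A: PROOFS OF THE MAIN RESULTS

We write $\eta$ for a nonrandom sequence, possibly different at each occurrence, such that $\eta L^j\to0$ for every $j$. Thus $\eta$ absorbs powers of $L$.

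### A.1 Quadratic Forms

Let $P=b^\top\mathcal E+\mathcal E^\top M\mathcal E-\sigma^2\operatorname{tr}M$ with $M$ symmetric. If $\varepsilon_1^2$ is constant we delete the diagonal of $M$, which leaves $P$ unchanged and at most doubles $\|M\|$. By (C1),
$$\operatorname{var}(P)=\sigma^2\|b\|^2+\operatorname{var}(\varepsilon_1^2)\sum_iM_{ii}^2+2\sigma^4\sum_{i\ne j}M_{ij}^2\asymp\|b\|^2+\|M\|_F^2. \tag{A.1}$$

**Lemma 1.**

*(a) There is a constant $C$ with $\Pr\{|P|>CL\operatorname{var}(P)^{1/2}\}\le N^{-4}$.*

*(b) If $x=x_0+M_1\mathcal E$ and $z=z_0+M_2\mathcal E$ have nonrandom coefficients, then*
$$\operatorname{var}(x^\top z)\lesssim\|M_1\|^2E\|z\|^2+\|M_2\|^2\|x_0\|^2.$$

*(c) If $\operatorname{var}(P)=1$, $L\|M\|\to0$ and $\|b\|_\infty\to0$, then $P\to_dN(0,1)$. For normal noise the condition on $b$ is not needed.*

*Proof.* (a) Combine (A.1) with the sub-Gaussian tail of $b^\top\mathcal E$ and the Hanson–Wright inequality (Rudelson and Vershynin, 2013). The latter states that, for a constant $c>0$ depending only on the noise law,
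$$\Pr(|\mathcal E^\top M\mathcal E-\sigma^2\operatorname{tr}M|>x)\le2\exp\{-c\min(x^2/\|M\|_F^2,\ x/\|M\|)\}.$$

(b) Apply (A.1) with $b=M_1^\top z_0+M_2^\top x_0$ and $\|M\|_F\le\|M_1\|\|M_2\|_F$.

(c) We use the martingale decomposition of de Jong (1987) and Kelejian and Prucha (2001). Let $M_<$ be the strictly lower triangular part of $M$, and let $u=b+2M_<\mathcal E$. Then $P$ is the sum of the martingale differences $\xi_i=\varepsilon_iu_i+M_{ii}(\varepsilon_i^2-\sigma^2)$. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), it suffices that $\sum_iE\xi_i^4\to0$ and that the conditional variances sum to $1+o_p(1)$. The first holds because
$$\sum_iE\xi_i^4\lesssim\sum_i\Big(b_i^2+\sum_jM_{ij}^2\Big)^2\lesssim\|b\|_\infty^2+\|M\|^2.$$

The sum of the conditional variances has mean $1$ and equals $\sigma^2\|u\|^2$ plus a constant. By (b), its variance is $O(\|M_<\|^2)$. Repeated halving of the index set writes $M_<$ as a sum of $\lceil\log_2N\rceil$ matrices, each made of submatrices of $M$ on disjoint rows and columns. This gives the classical bound $\|M_<\|\lesssim L\|M\|$ (Kwapień and Pełczyński, 1970), and the right side tends to $0$.

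For normal noise, first rotate $\mathcal E$ so that all entries of $b$ are equal. ∎

### A.2 Size Bounds and the Factorization

The $i$th diagonal entry of $D$ is $f(\rho\|We_i\|)$, where $f(x)=(1+x^2)^{-1}$ has bounded derivatives and $\|We_i\|\lesssim L$. Hence, entrywise on $R$,
$$|H^{(j)}(\rho)|\lesssim L^j(I+W^\top),\qquad 0\le j\le3. \tag{A.2}$$
In particular $\|H^{(j)}\|\lesssim L^{j+1}$, and row $i$ of $H^{(j)}$ has absolute sum $\lesssim L^j(1+s_i)$.

The matrices $S_0$, $S_0^{-1}$ and $G$ have bounded absolute row sums. So $EZ$ has bounded entries, and the entries of $Z-EZ=(G\mathcal E,0)$ are uniformly sub-Gaussian. If $\omega$ is the largest absolute entry of $(\mathcal E,Z)$, it follows that $E\omega^2\lesssim L$.

**Lemma 2.** *Under the assumptions of Proposition 1, $\|G\|\le\eta\sqrt N$ and $\|\mathcal I_kH(\rho)G\|\le\eta\sqrt n$ for all $k$ and $\rho\in R$.*

*Proof.* As in Zhu et al. (2017), we separate low and high powers of $W$. Write $G=\sum_{j\ge1}\rho_0^{j-1}W^j=G_1+G_2$, where $G_1$ holds the first $t=m+\lceil\sqrt L\rceil$ terms. Then $\|G_1\|\le t(CL)^t=N^{o(1)}$. This is negligible in both bounds, since $n\gtrsim N^{1-\zeta}$.

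For $j\ge m$, the rows of $W^j$ are convex combinations of rows of $W^m$. Their norms are thus at most $h=\max_i\|e_i^\top W^m\|\le1$. Since $|\rho_0|^t\le\eta$, each row of $G_2$ has norm at most $\eta h$. Therefore $\|G_2\|_F\le\eta\sqrt N$. By (A.2) and (C3.1), also $\|\mathcal I_kHG_2\|_F\lesssim\eta h\kappa\sqrt n\le\eta\sqrt n$. ∎

Next let $\tilde H(\rho)=\int_0^1\dot H\{\rho_0+x(\rho-\rho_0)\}\,dx$ and $T(\rho)=H(\rho)G-\tilde H(\rho)$. Define
$$J(\rho)=H(\rho)Z-(\tilde H(\rho)\mathcal E,0)=\mathbb X(\rho)+(T(\rho)\mathcal E,0),$$
and put $J_k=\mathcal I_kJ$ and $g_k(\rho)=N_k^{-1}J_k(\rho)^\top\mathcal I_kH_0\mathcal E$. By (A.2),
$$\|e_i^\top J^{(j)}(\rho)\|\lesssim L^{j+1}(1+s_i)\,\omega,\qquad 0\le j\le2. \tag{A.3}$$

**Lemma 3.** *We have $Eg_k(\rho)=0$ for every $\rho$. With $\Delta=\theta-\theta_0$,*
$$Q_k(\theta)-Q_k(\theta_0)=N_k^{-1}\|J_k(\rho)\Delta\|^2-2g_k(\rho)^\top\Delta. \tag{A.4}$$

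*Proof.* Since $H(\rho)-H_0=(\rho-\rho_0)\tilde H(\rho)$,
$$F(\theta)=H(\rho)(\mathcal E-Z\Delta)=H_0\mathcal E-J(\rho)\Delta.$$
Expanding the square gives (A.4).

The vector $F(\theta_0)=D_0S_0^\top\mathcal E$ is centered, and its covariance with $y$ is the diagonal matrix $\sigma^2D_0$. The matrix $DS^\top S$ has unit diagonal for every $\rho$. So $F_i(\theta)-F_i(\theta_0)$ is an affine function of the responses other than $Y_i$, and $E[F_i(\theta_0)\{F_i(\theta)-F_i(\theta_0)\}]=0$. Summing over $\mathcal S_k$ gives $Eg_k(\rho)^\top\Delta=0$ for all $\theta$. For fixed $\rho\ne\rho_0$ these vectors $\Delta$ span $\mathbb R^{p+1}$, so $Eg_k(\rho)=0$. Continuity covers $\rho_0$. ∎

### A.3 The Local Estimators

We claim that, with probability tending to one, for all $k$,
$$\inf_{\rho\in R_k}\sigma_{\min}\{J_k(\rho)\}\ge\tfrac12\sqrt{c_*N_k},\qquad \sup_{\rho\in R}\|\dot g_k(\rho)\|\le\frac{c_*}{16},\qquad \|g_k(\rho_0)\|\le\frac{CL}{\sqrt n}. \tag{A.5}$$
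Fix $k$ and $\rho$. Each bound reduces to a variance estimate.

1. For $\rho\in R_k$, let the $p+1$ columns of $\Gamma$ be an orthonormal basis of the range of $\mathbb X_k(\rho)$. Then
$$\sigma_{\min}(J_k)\ge\sigma_{\min}(\Gamma^\top J_k)\ge\sqrt{c_*N_k}-\|\Gamma^\top\mathcal I_kT\mathcal E\|.$$
By Lemma 2, each entry of the last vector has variance at most $\eta n$.
2. The entries of $\dot g_k(\rho)$ are centered, by Lemma 3. By (A.3) and Lemma 1(b) with $x=\mathcal I_kH_0\mathcal E$, their variances are $\lesssim N_k^{-2}\|H_0\|^2E\|\dot J_k\|_F^2\lesssim L^7\kappa^2/n=o(L^{-2})$.
3. The entries of $g_k(\rho_0)=-\dot Q_k(\theta_0)/2$ are centered, with variance $O(1/n)$ by (C7).

Apply Lemma 1(a) for all $k$ and all points of $N^{-2}$-nets of $R_k$ and $R$. There are $O(N^3)$ events, so the total failure probability is $O(1/N)$. By (A.3), the Lipschitz constants of $N_k^{-1/2}J_k$ and $\dot g_k$ are $O(L^2\kappa\omega)$ and $O(L^3\kappa^2\omega^2)$. Both are $O_p(N)$, so leaving the nets costs $o_p(1)$. This proves (A.5).

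On this event, $\|g_k(\rho)\|\le CL/\sqrt n+c_*\|\Delta\|/16$. Hence (A.4) gives, for all $k$ and all $\theta\in\Theta_k$,
$$Q_k(\theta)-Q_k(\theta_0)\ge\frac{c_*}{8}\|\Delta\|^2-\frac{2CL}{\sqrt n}\|\Delta\|.$$
The left side is nonpositive at $\hat\theta_k$. Thus $\Delta_k=\hat\theta_k-\theta_0$ satisfies $\max_k\|\Delta_k\|\lesssim L/\sqrt n$.

By (A.2), $\|\mathbb X_k(\rho)-\mathbb X_k(\rho_0)\|\lesssim L\kappa\sqrt{N_k}\,|\rho-\rho_0|$. So by (C4) and (C6), $\Theta_k$ contains a ball about $\theta_0$ of radius $\gtrsim1/(L\kappa)\gg L/\sqrt n$. Every $\hat\theta_k$ is therefore interior, and $\dot Q_k(\hat\theta_k)=0$.

### A.4 Proof of Proposition 1

*Bias.* By (A.2), the partial derivatives of $F_i=e_i^\top H(\mathcal E-Z\Delta)$ of order $j\le3$ are $\lesssim L^j(1+s_i)\omega$ on $\Theta$. Those of $Q_k$ are therefore $\lesssim L^j\kappa_k^2\omega^2$. Put $\Lambda_k=L^3\kappa_k^2\omega^2$, so that $\sum_k\alpha_k\Lambda_k=O_p(L^6)$ by (2.1). Expanding $\dot Q_k$ about its zero $\hat\theta_k$ gives
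$$\ddot Q_k(\hat\theta_k)\Delta_k=-\dot Q_k(\theta_0)+O(\Lambda_k\|\Delta_k\|^2). \tag{A.6}$$
Multiply by $\sqrt N\alpha_k$ and sum over $k$. We obtain $\hat\Sigma_2\sqrt N(\hat\theta^w-\theta_0)=V+B_1$, where
$$\|B_1\|=O_p(\sqrt N\cdot L^6\cdot L^2/n)=O_p(KL^8/\sqrt N).$$

*Score.* By Lemma 3, $V=2N^{-1/2}J(\rho_0)^\top H_0\mathcal E$ is centered. Lemma 1(b), (A.3) and (2.1) give $\|\Sigma_1\|\lesssim L^7$.

*Hessian.* Taking expectations in (A.4) and using (C6),
$$\Sigma_2=2N^{-1}E\{J(\rho_0)^\top J(\rho_0)\}\succeq2N^{-1}\mathbb X(\rho_0)^\top\mathbb X(\rho_0)\succeq2c_0I.$$
Each entry of $\ddot Q(\theta_0)$ is a sum of two terms $2N^{-1}x^\top z$, where $x$ and $z$ are derivatives of $F$ at $\theta_0$ of order at most two. These vectors are affine in $\mathcal E$, with $E\|x\|^2+E\|z\|^2\lesssim NL^7$. Their linear parts have norm $\lesssim L^3(1+\|G\|)\le\eta\sqrt N$. Lemma 1(b) gives $\ddot Q(\theta_0)-\Sigma_2=O_p(\eta)$. Finally,
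$$\|\hat\Sigma_2-\ddot Q(\theta_0)\|\lesssim\sum_k\alpha_k\Lambda_k\|\Delta_k\|=O_p(L^7/\sqrt n).$$
Hence $\hat\Sigma_2-\Sigma_2=O_p(\eta)$, and $\hat\Sigma_2$ is invertible with probability tending to one. ∎

### A.5 Proof of Theorem 1

Here $K=o(N^{1/2})$ and $\kappa^2L^9/n\lesssim NL^{11}/n^2\to0$, so Proposition 1 applies. It gives $B_1=o_p(1)$, $V=O_p(L^{7/2})$ and $\Sigma_2\hat\Sigma_2^{-1}=I+O_p(\eta)$. Hence $\Sigma_2\sqrt N(\hat\theta^w-\theta_0)=V+o_p(1)$.

For bounded nonrandom $v$, the variable $v^\top V$ has the form $P$ of Appendix A.1, with
$$b=2N^{-1/2}S_0D_0\mathbb X(\rho_0)v,\qquad \|M\|\lesssim N^{-1/2}\|H_0\|\|T(\rho_0)\|\le\eta .$$
Since $S_0$ and $S_0^{-1}$ have bounded absolute row sums,
$$\|b\|_\infty\asymp N^{-1/2}\|D_0\mathbb X(\rho_0)v\|_\infty\lesssim\ell_N. \tag{A.7}$$

*Sufficiency in (b).* Take $v=\Sigma_1^{-1/2}e$ for a fixed unit vector $e$. It is bounded by (C7), and $\operatorname{var}(v^\top V)=1$. Lemma 1(c) and the Cramér–Wold device give (2.2).

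*Part (a).* Let $v$ be a coordinate vector. The linear part of $\sqrt{N_k}\,v^\top\dot Q_k(\theta_0)$ has coefficient vector $-2N_k^{-1/2}S_0D_0\mathcal I_k^\top\mathbb X_k(\rho_0)v$. By (C7) and (A.1), its Euclidean norm is bounded, and hence so are its entries. Multiplying by $S_0^{-1}$ shows that the entries of $D_0\mathbb X(\rho_0)$ in the rows $\mathcal S_k$ are $O(\sqrt n)$. Thus $\ell_N\lesssim K^{-1/2}\to0$, and the previous paragraph applies.

*Necessity in (b).* Suppose that $\Sigma_1$ is bounded, (2.2) holds and $\ell_N\not\to0$. By (A.7) and (A.1), there are a coordinate vector $v$ and indices $j=j_N$ such that $b_j\to b^*\ne0$ along a subsequence. The quadratic terms involving $\varepsilon_j$ have variance $O(\|M\|^2)\to0$. So $v^\top V=b^*\varepsilon_j+P'+o_p(1)$, where $P'$ is tight and independent of $\varepsilon_j$. Along a further subsequence, the normal limit of $v^\top V$ is the law of $b^*\varepsilon_1$ plus an independent variable. By Cramér (1936), independent summands of a normal variable are normal. Hence the noise is normal. ∎

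### A.6 Proof of Theorem 2

Proposition 1 gives $\|\hat\theta^w-\theta_0\|^2=O_p(L^7/N+L^{16}/n^2)$. The third derivatives of $Q$ are $O_p(L^6)$ on $\Theta$, so $\ddot Q(\hat\theta^w)=\Sigma_2+O_p(\eta)$. Expanding $\dot Q$ about $\hat\theta^w$,
$$\ddot Q(\hat\theta^w)\sqrt N(\hat\theta^{(2)}-\theta_0)=V+O_p(L^{13}/\sqrt N+\sqrt NL^{22}/n^2)=V+o_p(1).$$
The analysis of $V$ in Appendix A.5 applies unchanged. ∎

## APPENDIX B: PROOF OF PROPOSITION 2

Let $W$ denote the unperturbed matrix and put $\epsilon=e^{-N}$. The perturbed chain has
$$\pi^\top=\epsilon\,\pi^\top U\sum_{j\ge0}(1-\epsilon)^jW^j.$$
The entries of $\pi^\top U$ are $O(1/N)$, and in both examples $W^j$ has bounded column sums for $j\ge N$. Hence $\max_i\pi_i=O(1/N)$. The perturbation changes the $Q_k$, their derivatives and the matrices in (C6) and (C7) by $O_p(e^{-N/2})$, uniformly. This affects none of the estimates below, so we compute with $W$.

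### B.1 Example 1

Column sums are at most $2$, which gives (C3). The rows of $\mathbb X(\rho_0)$ at $a,b,a',b'$ are
$$\tfrac9{17}(-\tfrac65,1),\qquad \tfrac9{17}(\tfrac15,0),\qquad (\tfrac95,0),\qquad (\tfrac65,-1),$$
which gives (C6). The copies are i.i.d., $H_0^{-1}$ is bounded, and (A.1) gives $\Sigma_1\succeq4N^{-1}\mathbb X^\top H_0H_0^\top\mathbb X$ at $\rho_0$. So (C7) holds.

With $\phi(\theta)=\theta/(1+2\rho^2)$,
$$F_a=Y_a-\phi_1(2Y_b+Y_{a'})-\phi_2,\qquad F_b=Y_b-\phi_1(2Y_a+Y_{b'}).$$
The nodes $a,b$ thus pose a nondegenerate linear least squares problem in $\phi$, whose solution tends to $\phi(\theta_0)$. This value has exactly two preimages, $\theta_0$ and $\theta_*=(3/4,9/8)^\top$, and $\phi$ has nonsingular Jacobian at both.

The single node $a'$ breaks the tie. The minimum of $N_1Q_1$ near $\theta_*$, less the minimum near $\theta_0$, equals $(\varepsilon_{a'}-Y_a/12)^2-\varepsilon_{a'}^2+o_p(1)$. So $\hat\theta_1=\theta_*+o_p(1)$ on an event of fixed positive probability. Worker 2 solves a linear least squares problem and is consistent. On that event the two Hessians have positive definite limits $\Omega_1,\Omega_2$, and
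$$\hat\theta^w-\theta_0\to_p(\Omega_1+\Omega_2)^{-1}\Omega_1(\theta_*-\theta_0)\ne0. \qquad ∎$$

### B.2 Example 2

*The conditions.* A link of total weight $w$ from a set of size $n_1$ to another of size $n_2$ has norm $w\sqrt{n_1/n_2}$. Each set meets at most four links, so $\|W\|=O(1)$. Column sums are bounded outside the sets $\mathcal V$.

Let bars denote averages and write $\Delta=(\Delta_\rho,\Delta_\beta)^\top$. For $i\in\mathcal V_\pm$,
$$(1+3\rho^2/\nu)F_i=\varepsilon_i\mp\Delta_\beta-\Delta_\rho\bar Y_{\mathcal P_\pm}-\rho(\bar\varepsilon_{\mathcal U_\pm}+r\bar\varepsilon_{\mathcal A_t})+\rho\Delta_\rho(\bar Y_{\mathcal V_\pm}+\lambda), \tag{B.1}$$
where $E\bar Y_{\mathcal P_\pm}=E\bar Y_{\mathcal V_\pm}=\pm2$ and
$$\lambda=(2-2/r)\Big(1+\tfrac12\bar Y_{\mathcal P}+\sum_{j<t}2^j\bar\varepsilon_{\mathcal A_j}\Big)+\bar Y_{\mathcal V}.$$
The rows of $\mathbb X(\rho)$ on $\mathcal V_\pm$ tend to $(\pm2(1-\rho)-2\rho,\ \pm1)$. So (C6) holds throughout $R$ on these workers. The isolated pairs ensure the same on the other workers, and they give the lower bound in (C7) as in B.1. All entries of $J(\rho_0)$ have bounded second moments, so Lemma 1(b) gives the upper bound in (C7).

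*The workers $\mathcal V$.* Write the averages of the right side of (B.1) over $\mathcal V_\pm$ as $\chi(\rho)\mp\psi(\theta)$. Then
$$Q_k=(v+\psi^2+\chi^2)/(1+3\rho^2/\nu)^2,$$
where $v$ is the within-group sample variance of the noise. Also $\psi$ equals $\beta-q\rho^2$ plus an affine function of $\rho$, where $q=(\bar Y_{\mathcal V_+}-\bar Y_{\mathcal V_-})/2$. Uniformly over cells, $v\to_p1$, $q\to_p2$ and $\psi=\Delta_\beta+2(1-\rho)\Delta_\rho+o_p(1)$. Minimizing over $\beta$ therefore forces $\psi(\hat\theta_k)=0$, and the second entry of $\ddot Q_k(\hat\theta_k)\Delta_k$ is
$$-2\{1+O(1/\nu)\}\{\psi(\theta_0)+q(\hat\rho_k-\rho_0)^2\}. \tag{B.2}$$
The values $\psi(\theta_0)$ are independent and centered with variance $O(1/\nu)$. Their total contribution over all cells is $o_p(1)$.

Next,
$$\chi=\bar\varepsilon_{\mathcal V}-\Delta_\rho\bar Y_{\mathcal P}-\rho(\bar\varepsilon_{\mathcal U}+r\bar\varepsilon_{\mathcal A_t})+\rho\Delta_\rho(\bar Y_{\mathcal V}+\lambda).$$
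The first three random coefficients are independent centered normals of variance $O(1/\nu)$, and they do not involve $\varepsilon_{\mathcal A_0}$. The fourth is $(2-2/r)\varepsilon_{\mathcal A_0}$ plus a tight variable not involving $\varepsilon_{\mathcal A_0}$. So all four are at most $\nu^{-1/2}/10$ in absolute value with probability $\gtrsim\nu^{-1/2}$.

There are $t\sqrt\nu$ independent cells, so this occurs in some cell with probability tending to one. In that cell $\nu\chi^2\le1/20$ on $R$, and $\nu(\min_\beta Q_k-v)=-6\rho^2+\nu\chi^2+o_p(1)$. Hence $\hat\rho_k\ge5/8$. The sum of (B.2) over all cells is thus at most $-1/16+o_p(1)$.

*Conclusion.* The other workers have bounded $\kappa_k$, so Lemma 2, Appendix A.3 and (A.6) apply to them. With Lemma 1(b), they contribute $O_p(N^{-1/2})$ to $\hat\Sigma_2(\hat\theta^w-\theta_0)$. Consequently, with probability tending to one,
$$\sqrt N\|\hat\Sigma_2(\hat\theta^w-\theta_0)\|\gtrsim\nu/\sqrt N\asymp\sqrt{r/t}.$$
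The right side exceeds a positive power of $N$, while $\|\hat\Sigma_2\|\lesssim L^2\omega^2\sum_k\alpha_k\kappa_k^2=O_p(L^5)$. ∎
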